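# A SHORT CONVERGENCE PROOF FOR THE LEXICOGRAPHIC SIMPLEX PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Practical foundation.** A planner who entrusts a production schedule to the simplex procedure needs answers to two questions:

1. Will the computation stop, even if many iterations bring no gain in profit?

2. Will the last table either give the best schedule or show that none exists?

These questions are the subject of the main theorem of Eisemann's *Linear programming* [1, Secs. 4, 12, 13], the leading article of the October 1955 Quarterly of Applied Mathematics. We prove that theorem for his rules and his starting table, which has non-negative right-hand sides and the unit basis on the left. We obtain his bound on the number of iterations, and do not assume non-degeneracy, feasibility or boundedness. The proof occupies Secs. 5 to 7 and uses no outside result.

The proof is much shorter than that of [1], and it supplies a step omitted there. Compared with the simplest proof known to us, the lexicographic argument of Dantzig, Orden and Wolfe [3, 4], the gain is small. We remove one of its steps, the proof that ties are always resolved. The rest of the mechanism is theirs, and we have not found one that is simpler in principle.

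**2. Mathematical formulation.** Any linear programming problem may be prepared as follows. Write unrestricted variables as differences of non-negative ones, and turn inequalities into equations by slack variables. Change signs to make the right-hand sides non-negative. Supply each missing unit column by an "artificial" variable, and place the unit columns first. The equations then read

$$a_{i1}x_1+\cdots+a_{in}x_n=a_{i0}\qquad(i=1\text{ to }m),\tag{2.1}$$

where

$$\text{all }a_{i0}\ge 0,\quad\text{and columns }1\text{ to }m\text{ form the identity matrix.}\tag{2.2}$$

The function to be maximized is

$$f(x)=c_1x_1+\cdots+c_nx_n,\tag{2.3}$$

with $c_j=-M$ for artificial variables and $c_j$ real for all others.

As in the tables of [1], the penalty $M$ is carried as a symbol. Quantities $uM+v$ are compared by $u$ first, and by $v$ when the $u$ agree. Let $w(x)$ be the sum of the artificial variables, so that the coefficient of $M$ in $f(x)$ is $-w(x)$.

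A "solution" is any real $x$ satisfying (2.1), whatever its signs. It is "feasible" if $x\ge0$ and $w(x)=0$. It is "maximal" if it is feasible and no feasible solution has larger $f$. It is "basic" if at most $m$ of its components are non-zero.

*Illustrative example.* Minimize the cost $x_3+3x_4$ for non-negative outputs with $x_3+x_4\ge1$ and $x_3+2x_4\le1$. With artificial $x_1$ and slacks $x_5$, $x_2$, this becomes

$$x_1+x_3+x_4-x_5=1,\qquad x_2+x_3+2x_4=1,\qquad f=-Mx_1-x_3-3x_4.\tag{2.4}$$

**3. Initial set-up and rules.** A table consists of $m$ real rows $R_i=(a_{i0},\dots,a_{in})$ and a last row $G=(g_0,\dots,g_n)$. In the initial table the $R_i$ come from (2.1), and

$$g_j=c_1a_{1j}+\cdots+c_ma_{mj}-c_j\qquad(j=0\text{ to }n;\ c_0=0).\tag{3.1}$$

Rows are compared lexicographically: $R\succ S$ means that the first non-zero entry of $R-S$ is positive, and $R\succeq S$ allows equality. This is a total order, preserved by addition and by multiplication with positive real numbers.

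One iteration consists of three steps.

Rule 1. *If $g_1,\dots,g_n$ are all $\ge0$, stop. Otherwise let $g_k$ be a least one among them.*

Rule 2. *If no $a_{ik}$ is positive, stop. Otherwise let $P=R_r/a_{rk}$ be a least one among the rows $R_i/a_{ik}$ with $a_{ik}>0$.*

Rule 3. *Form the new table*

$$R_r'=P,\qquad R_i'=R_i-a_{ik}P\quad(i\ne r),\qquad G'=G-g_kP.\tag{3.2}$$

Rules 1 and 3 are Eisemann's Rules 6 and 8. Rule 2 combines his Rule 7, which compares the quotients in column 0, with his Rule 10, which passes to columns $1,2,\dots$ while a tie persists.

*Example.* For (2.4), Rule 1 gives $k=3$. The quotients are tied in column 0, and column 1 gives $r=2$. The procedure stops after this iteration.

TABLE 1.

| Column | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $R_1$ | 1 | 1 | 0 | 1 | 1 | −1 |
| $R_2$ | 1 | 0 | 1 | **1** | 2 | 0 |
| $G$ | $-M$ | 0 | 0 | $1-M$ | $3-M$ | $M$ |
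| $R_1'$ | 0 | 1 | −1 | 0 | −1 | −1 |
| $R_2'$ | 1 | 0 | 1 | 1 | 2 | 0 |
| $G'$ | −1 | 0 | $M-1$ | 0 | $M+1$ | $M$ |

**4. Solvability theorems.** Each table displays a basic solution, which is defined in Sec. 5.

*Main Theorem. Started from a table satisfying* (2.2) *and* (3.1), *Rules 1 to 3 stop after fewer than $\binom nm$ iterations. Let $x^*$ be the solution displayed by the last table.*

(i) *If $w(x^*)\neq0$, there is no feasible solution.*

(ii) *If $w(x^*)=0$ and the stop occurs in Rule 1, then $x^*$ is a basic maximal solution.*

(iii) *If $w(x^*)=0$ and the stop occurs in Rule 2, then $x^*$ is a basic feasible solution, and $f$ is unbounded above on the feasible solutions.*

A feasible solution excludes (i), and a bound on $f$ excludes (iii). The two existence theorems stated without proof in [1] therefore follow.

*Theorem 1. A problem that has a feasible solution has a basic feasible one.*

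*Theorem 2. If feasible solutions exist and $f$ is bounded above on them, one of them is basic and maximal.*

**5. Change of basis.** We show by induction that every table has three properties.

(a) For each $i$ there is a "basic" column, among columns 1 to $n$, in which $R_i$ has the entry 1 and all other rows, including $G$, have 0. The set of these $m$ columns is the "basis".

(b) The equations $\sum_{j\ge1}a_{ij}x_j=a_{i0}$ of its rows have the same solutions as (2.1).

(c) Every solution satisfies

$$f(x)=g_0-\sum_{j\ge1}g_jx_j.\tag{5.1}$$

The initial table has (a) and (b), with basis $1,\dots,m$. It has (c) because (3.1) gives $\sum_{j\ge1}g_jx_j=\sum_ic_ia_{i0}-f(x)=g_0-f(x)$.

In an iteration, $P$ has 1 in column $k$ and 0 in the basic columns of the rows $i\ne r$. Hence (3.2) leaves the latter columns unchanged and makes $k$ the basic column of row $r$, which preserves (a). The operations on the $R_i$ are reversible, which preserves (b). Every solution satisfies the equation of $P$, so subtracting a multiple of $P$ from $G$ preserves (c).

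By (a) and (b), any values of the non-basic variables extend to exactly one solution. Setting them all to zero gives the *displayed* solution, in which the basic variables are the $a_{i0}$ and $f=g_0$. Setting one non-basic $x_j$ to 1 instead gives $f=g_0-g_j$. These solutions depend only on the basis, and $g_j=0$ in basic columns. We thus have

*Lemma 1. Two tables with the same basis have the same row $G$.*

**6. Convergence.** By (2.2), all $R_i\succeq0$ in the initial table. Suppose this holds before some iteration. Then $P\succeq0$, and indeed $P\succ0$, since $P$ has 1 in column $k$. Moreover,

$$R_i\succeq a_{ik}P\qquad\text{for every }i.\tag{6.1}$$

For $a_{ik}>0$ this is Rule 2, and for $a_{ik}\le0$ it follows from $R_i\succeq0\succeq a_{ik}P$. Hence all $R_i'\succeq0$. Since $g_k<0$, we also have $G'-G=-g_kP\succ0$. This proves

*Lemma 2. In every table all $R_i\succeq0$, and every iteration strictly increases $G$.*

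By Lemmas 1 and 2, no basis occurs twice. *There are therefore at most $\binom nm$ tables, counting the initial one.*

Only finitely many rows $G$ can arise, and Rule 2 does not involve $M$. Any sufficiently large real $M$ therefore leads to the same decisions as the symbol.

**7. The final table.** A row $\succeq0$ cannot begin with a negative entry, so $x^*\ge0$. Write $g_j=u_jM+v_j$. Equation (5.1) and its coefficient of $M$ give, for every solution,

$$f(x)=f(x^*)-\sum_{j\ge1}g_jx_j,\qquad w(x)=w(x^*)+\sum_{j\ge1}u_jx_j.\tag{7.1}$$

*Stop in Rule 1.* For $j\ge1$ all $g_j\ge0$, and hence all $u_j\ge0$. By (7.1), $f(x)\le f(x^*)$ for every non-negative solution. This proves (ii).

*Stop in Rule 2.* For $t\ge0$, let $x(t)$ be the solution with $x_k=t$ and the other non-basic variables zero. Its basic variables are $a_{i0}-ta_{ik}$, so no component decreases as $t$ grows. Neither does $w$, and (7.1) gives $u_k\ge0$. Since $g_k<0$, it follows that $u_k=0$ and $v_k<0$. Thus

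$$x(t)\ge0,\qquad w(x(t))=w(x^*),\qquad f(x(t))=f(x^*)+|v_k|\,t,\tag{7.2}$$

which proves (iii). Because $g_k$ was chosen least, we again have $u_j\ge u_k=0$ for all $j\ge1$.

*Incompatible restrictions.* At either stop, then, $u_1,\dots,u_n\ge0$. By (7.1), every non-negative solution has $w(x)\ge w(x^*)\ge0$. This proves (i) and completes the proof of the Main Theorem.

The derivation of (7.2) applies to any column of any table with $g_k<0$ and no positive $a_{ik}$. Adding $x(t)-x^*$ to a feasible solution then shows that $f$ is unbounded, *provided a feasible solution exists*. This is Lemma 8 of [1], where the proviso is not stated. It is needed: maximizing $x_2$ subject to $0\cdot x_2-x_3=1$ and $x_2,x_3\ge0$ produces such a column, although the problem has no feasible solution.

**8. Duality.** The final table also yields the duality theorem quoted in [1, Sec. 19]. For real $A$, $b$, $c$, consider

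$$Ax\le b,\qquad x\ge0,\qquad c\cdot x=\text{maximum};\tag{8.1}$$

$$A^Ty\ge c,\qquad y\ge0,\qquad b\cdot y=\text{minimum}.\tag{8.2}$$

Suppose (8.1) has a maximal solution. Write it as $Ax+s=b$ and prepare it as in Sec. 2. The procedure must end in case (ii).

By (3.1) and (3.2), the row with entries $g_j+c_j$ is always a linear combination of the initial rows. Let $y_i$ be its coefficients, with the sign reversed for any equation that was multiplied by $-1$. Then $G$ has the entry $b\cdot y$ in column 0, the entry $(A^Ty-c)_j$ under $x_j$, and the entry $y_i$ under $s_i$.

In the final table, replace $M$ by a real number so large that $g_1,\dots,g_n$ remain non-negative. Then $y$ satisfies the restrictions of (8.2), and $b\cdot y=g_0=c\cdot x^*$, where $x^*$ now lists the original variables only. Any $z$ satisfying those restrictions has

$$b\cdot z\ \ge\ (Ax^*)\cdot z\ \ge\ c\cdot x^*,$$

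so $y$ is minimal. Conversely, (8.2) has the form (8.1) with data $-A^T,-c,-b$, and its dual is then (8.1). Hence

*Theorem 3. If either of* (8.1), (8.2) *has an optimal solution, so has the other, and the optimal values agree.*

*Example.* The slack columns 5 and 2 of Table 1 give $y=(M,M-1)$. With $M=1$ this is the dual solution $(1,0)$, of value $-1$. Discarding the terms in $M$, as recommended in [1], would give the inadmissible value $y_2=-1$.

**9. Position of the unit basis.** Section 11 of [1] proves that ties are always resolved, but only asserts that placing the unit basis on the left prevents difficulties. In our proof that placement starts the induction of Sec. 6. The following example shows that it cannot simply be omitted.

Let all right-hand sides be zero, let $c=(-6,0,1,0,1,0,1)$, and let the unit basis occupy columns 2, 3, 4. Table 2 shows two iterations, with the pivots in bold type. Column 0 stays zero and is left out.

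TABLE 2.

| Column | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $R_1$ | 1 | 1 | 0 | 0 | **1/2** | −4 | −1 |
| $R_2$ | −6 | 0 | 1 | 0 | −2 | 18 | 4 |
| $R_3$ | −1 | 0 | 0 | 1 | 0 | 2 | 1/2 |
| $G$ | 0 | 0 | 0 | 0 | −3 | 18 | 3 |
| $R_1'$ | 2 | 2 | 0 | 0 | 1 | −8 | −2 |
| $R_2'$ | −2 | 4 | 1 | 0 | 0 | **2** | 0 |
| $R_3'$ | −1 | 0 | 0 | 1 | 0 | 2 | 1/2 |
| $G'$ | 6 | 6 | 0 | 0 | 0 | −6 | −3 |
| $R_1''$ | −6 | 18 | 4 | 0 | 1 | 0 | −2 |
| $R_2''$ | −1 | 2 | 1/2 | 0 | 0 | 1 | 0 |
| $R_3''$ | 1 | −4 | −1 | 1 | 0 | 0 | 1/2 |
| $G''$ | 0 | 18 | 3 | 0 | 0 | 0 | −3 |

Both pivots are forced by the rules. The only tie is settled in column 1, by $-1<-1/2$. Neither choice therefore depends on the order of the rows or of columns 2 to 7.

Read the last table with its rows in the order 3, 1, 2 and its columns in the order 1, 4, 5, 6, 7, 2, 3. It is identical with the first. The pattern thus repeats forever, and the original basis returns every six iterations. *Resolving all ties does not by itself ensure convergence.*

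**10. Alternative proofs.** Eisemann follows Charnes [2] in perturbing the right-hand side by powers of a small parameter. He derives the change of basis a second time for the perturbed problem, and then analyzes the ties.

Dantzig, Orden and Wolfe [3] replace the parameter by the lexicographic order. The usual form of their proof [4] first shows, by a rank argument, that the least row in Rule 2 is unique. It then uses this to keep all rows strictly positive. Section 6 needs only the weak inequality (6.1), because strictness is required for $P$ alone and is supplied by its entry 1.

Bland's proof [5] concerns different pivoting rules and does not give the present theorem.

**Conclusion.** From a starting table satisfying (2.2) and (3.1), the convergence of Eisemann's procedure and the meaning of its final table follow from the identity (5.1) and the inequality (6.1). No perturbation, rank argument or separate treatment of degeneracy is required.

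**Acknowledgment.** The lexicographic increase of $G$ is due to [3], and the argument for Lemma 1 is the one in Chvátal [6]. The preservation of lexicographically non-negative rows is also noted by Lee [7, Lemma 3.5], where finiteness of the pivoting rule is a hypothesis. The outcomes of the penalty method in Sec. 7, and the role of the most negative $g_k$, are known [8]. Section 8 is the customary derivation of duality from a final table. We have not seen the example of Sec. 9 elsewhere, but the device of a table that reproduces itself after two iterations is borrowed from earlier examples of cycling [9].
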